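# Rates of convergence for estimation of the background in a field of irregular noise sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor observes an unknown background plus a sum of independent noise sources. When the noise densities are irregular, its minimax risk from $T$ observations can decay like $T^{-1/a}$ with an index $a<1$. We ask how the indices of different sensors are related. The sources are assumed i.i.d. in time, with finite variances and with densities that are Hölder continuous in $L^1$, and the risks being compared are assumed to follow power laws. For disjoint sets of sources, the indices are superadditive until they reach the parametric value 1. For overlapping sets, the fractional superadditivity known for the risks can fail for the indices. It holds with a factor $1/2$, which is optimal, for bounded densities with all moments finite. It holds without loss for densities within constant factors of log-concave ones, and for that class it characterizes the possible indices completely.**

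***Index Terms*—Distributed background estimation, Fisher information, Hellinger distance, minimax rate, non-regular location model.**

## I. Introduction

Many familiar kinds of noise have irregular densities. Rounding errors have sharp edges, and queueing delays cannot be negative. Such irregularities help an observer who wants to measure a constant background. Under uniform noise, for instance, $T$ observations give a mean squared error of order $T^{-2}$. This advantage erodes when several sources reach the same sensor, and with three uniform sources the order is back to $T^{-1}$. We study the law that governs this erosion.

Our setting is the sensor field of Madiman, Barron, Kagan and Yu [1]. There are $N$ independent sources, and each sensor sees the background plus the sum of the sources in some set $\mathbf s\subset[N]=\{1,\dots,N\}$. Extending an inequality of Kagan [2], they proved that the minimax risks satisfy

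$$R_T([N])\ge\sum_{\mathbf s}\beta(\mathbf s)R_T(\mathbf s)\tag{1}$$

for every fractional partition $\beta$; see also [3]. Equality holds for white Gaussian sources. For irregular sources, however, the two sides can differ by a power of $T$. At the level of exponents, (1) says only that extra noise does not help. We therefore ask: *which patterns of convergence rates can occur among the sensors of one field?*

Rates for a single density with isolated singularities are classical [4]. It is also well known that the exponents of power-law edges add under convolution, a fact used in endpoint estimation [5]. The closest general result that we know is due to Bobkov, Chistyakov and Götze [6], who proved that a convolution of three densities of bounded variation has finite Fisher information. The results below require no description of the singularities, which may be dense or fractal.

This note is arranged as follows. Section II states the results. Section III expresses rates through Hellinger distances and smoothed Fisher information. Section IV proves the inequalities between rates, and Section V constructs fields showing that they are sharp. Section VI treats design and resource allocation.

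## II. Main Results

The following assumptions apply to every field of sources in this note.

1) The sources are independent. Source $i$ produces i.i.d. variables $X_{i,1},X_{i,2},\dots$ with a known density $f_i$ of finite variance.
2) Each density is *tame*, meaning that $\|f_i(\cdot-\delta)-f_i\|_1=O(|\delta|^\eta)$ for some $\eta>0$.
3) For nonempty $\mathbf s\subset[N]$, the $\mathbf s$-sensor observes $\theta+\sum_{i\in\mathbf s}X_{i,t}$ for $t=1,\dots,T$. Its noise density $f_{\mathbf s}=*_{i\in\mathbf s}f_i$ is again tame.

The minimax risk and the *index* of the $\mathbf s$-sensor are

$$R_T(\mathbf s)=\inf_{\tilde\theta}\sup_{\theta\in\mathbb R}\mathbb E(\tilde\theta-\theta)^2,\qquad a(\mathbf s)=\liminf_{T\to\infty}\frac{\log T}{\log(1/R_T(\mathbf s))}.$$

The sample mean shows that $a(\mathbf s)\le1$, and Lemma 2 below shows that $a(\mathbf s)>0$. A sensor *has a rate* if the limit exists, so that $R_T(\mathbf s)=T^{-1/a(\mathbf s)+o(1)}$. It then needs $\varepsilon^{-a(\mathbf s)+o(1)}$ observations to reach risk $\varepsilon$. If every sensor has a rate, we call the set function $a$ the *profile* of the field.

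**Theorem 1:** [Superadditivity of indices] Let $\mathbf s$ be the union of disjoint sets $\mathbf s_1,\dots,\mathbf s_k$ whose sensors have rates. Then

$$a(\mathbf s)\ge\min\Big\{1,\ \sum_{j=1}^k a(\mathbf s_j)\Big\}.\tag{2}$$

If the sum exceeds 1, then $f_{\mathbf s}$ has finite Fisher information and $R_T(\mathbf s)$ is of exact order $1/T$.

Thus, to first order in the exponent, the required sample sizes at least multiply, until they reach the parametric size $1/\varepsilon$. A Gamma density of shape $2a\le2$ has index $a$ [4], so Gamma sources with a common scale give equality in (2). The threshold in the last assertion is sharp, because shape 2 has infinite Fisher information.

Smoothness measured in $L^1$ adds under convolution for elementary reasons. Rates, however, are governed by the Hellinger distance, and passing through $L^1$ loses a factor of 2 in the exponent.

Over a large range of profiles there is no constraint other than (2).

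**Theorem 2:** [Prescribed indices] Let $v$ map the nonempty subsets of $[N]$ to $(0,1]$. Suppose that $v$ satisfies (2) for all disjoint unions, and that

$$v(\mathbf s)<2\sum_{i\in\mathbf s}v(\{i\})\quad\text{for every }\mathbf s.\tag{3}$$

Then $v$ is the profile of a field with bounded densities and all moments finite.

We turn to overlapping sensors. A *fractional partition* of a set $\mathbf u$ is a system of weights $\beta(\mathbf s)\ge0$ on its nonempty subsets such that $\sum_{\mathbf s\ni i}\beta(\mathbf s)=1$ for all $i\in\mathbf u$. Ordinary partitions correspond to weights in $\{0,1\}$. Together, (1) and (2) suggest that

$$a(\mathbf u)\ge\min\Big\{1,\ \sum_{\mathbf s}\beta(\mathbf s)a(\mathbf s)\Big\}.\tag{4}$$

This is false in general.

**Theorem 3:** [Overlapping sensors] Let $\beta$ be a fractional partition of $[N]$.

(a) Inequality (4), with $\mathbf u=[N]$, holds for every profile if and only if $\beta$ is a convex combination of ordinary partitions.

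(b) Suppose that all sources have all moments finite, that at least one has a bounded density, and that the sensors with $\beta(\mathbf s)>0$ have rates. Then

$$a([N])\ge\min\Big\{1,\ \frac12\sum_{\mathbf s}\beta(\mathbf s)a(\mathbf s)\Big\}.$$

(c) In (b), no constant larger than $1/2$ is valid for all $N$ and $\beta$.

A shape condition restores (4). Say that $f$ has a *log-concave envelope* if $cg\le f\le Cg$ for a log-concave density $g$ and positive constants $c,C$. This allows hard edges, and the ratio $f/g$ may have jumps or cusps, or be nowhere differentiable.

**Theorem 4:** [Characterization under log-concave envelopes]

(a) If every $f_i$ has a log-concave envelope, then (4) holds whenever the sensors with $\beta(\mathbf s)>0$ have rates.

(b) Conversely, let $v$ take values in $(0,1]$ and satisfy (4) for every nonempty $\mathbf u\subset[N]$ and every fractional partition of $\mathbf u$. Then $v$ is the profile of a field whose densities have Gaussian envelopes.

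Without an envelope condition, we do not have a complete description of the profiles that violate (3).

Finally, the hierarchy and allocation theorems of [1] have multiplicative counterparts. For a vector $\alpha$, write $\alpha(\mathbf s)=\sum_{i\in\mathbf s}\alpha_i$.

**Theorem 5:** [Hierarchy and sample budgets] Suppose that a field with log-concave envelopes has a profile, with $a([N])<1$.

(a) The average of $a(\mathbf s)/k$ over the sets of size $k$ is nondecreasing in $k$.

(b) There are $\alpha_i>0$ such that $a(\mathbf s)\le\alpha(\mathbf s)$ for every $\mathbf s$, with equality for $\mathbf s=[N]$.

Both statements can fail without the envelope condition, already for $N=3$.

In (b), source $i$ is charged a factor $\varepsilon^{-\alpha_i}$ in sample size. To first order in the exponent, the product of these factors suffices for every sensor, and the $[N]$-sensor needs all of it.

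## III. Risks, Hellinger Distances and Fisher Information

The positive constants $c,C$ may depend on the field and on fixed exponents. They never depend on sample sizes, shifts, frequencies, or the parameters $\tau,\lambda$ introduced below.

For a nonnegative integrable $f$, put

$$H_f(\delta)=\big\|\sqrt{f(\cdot-\delta)}-\sqrt f\big\|_2,\qquad I(f)=\int\frac{(f')^2}{f},$$

with $I(f)=\infty$ unless $f$ is absolutely continuous. We use the standard bounds

$$H_f^2(\delta)\le\|f(\cdot-\delta)-f\|_1\le2\|f\|_1^{1/2}H_f(\delta),\qquad H_f^2(\delta)\le\tfrac14\delta^2I(f),\tag{5}$$

and $H^2_{\sum f_k}\le\sum H^2_{f_k}$. Fisher information is lower semicontinuous under weak convergence and does not increase under convolution [6].

For a density $f$, the function $H_f$ is even, continuous, subadditive and positive away from 0, and it tends to $\sqrt2$ at infinity. Subadditivity gives

$$H_f(\delta)\ge c\delta\qquad(0<\delta\le1).\tag{6}$$

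Let $\gamma_\tau$ be the $N(0,\tau)$ density, and let $J_f(\tau)=I(f*\gamma_\tau)\le1/\tau$. This smoothed Fisher information was used for finite-sample location estimation in [7]. For $p=f*\gamma_\tau$, set $\rho_j=p^{(j)}/p$. This ratio is the conditional expectation of $\gamma_\tau^{(j)}/\gamma_\tau$, evaluated at the Gaussian summand, given the sum. Hence

$$\int|\rho_j|^k\,p\le C_{j,k}\,\tau^{-jk/2}\qquad(k\ge1).\tag{7}$$

**Lemma 1:** Let $f$ be a density and $0<b\le1$. Then $H_f(\delta)=O(|\delta|^b)$ if and only if $J_f(\tau)=O(\tau^{b-1})$ for $\tau\le1$.

*Proof:* Let $G\sim N(0,\tau)$ and $p_\tau=f*\gamma_\tau$. Then

$$p_\tau'(x)=-\frac1{2\tau}\mathbb E\big[G\{f(x-G)-f(x+G)\}\big].$$

Factor the braces as a difference of squares and apply the Cauchy–Schwarz inequality. This gives $J_f(\tau)\le\tau^{-2}\mathbb E[G^2H_f^2(2G)]$, which proves one direction.

For the other, convexity of the squared Hellinger distance and (5) give

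$$\|\sqrt{p_{2\tau}}-\sqrt{p_\tau}\|_2^2\le\mathbb EH^2_{p_\tau}(G)\le\tfrac14\tau J_f(\tau)\le C\tau^b.$$

Summing the norms over the scales $2^{-j}\tau$ yields $\|\sqrt{p_\tau}-\sqrt f\|_2\le C\tau^{b/2}$. Thus $H_f(\delta)\le C\tau^{b/2}+\frac12|\delta|J_f(\tau)^{1/2}$, and we take $\tau=\delta^2$. ∎

The next lemma uses the testing method of Le Cam [8]. For arbitrary densities, Hellinger distances between translates need not control the risk [9], and this is why we assume tameness.

**Lemma 2:** Consider a sensor with noise density $f$, and write $H=H_f$.

(i) If $H(\delta)=O(|\delta|^b)$ with $b>0$, then $R_T\ge cT^{-1/b}$.

(ii) The sensor has a rate, with index $a$, if and only if $H(\delta)=\delta^{a+o(1)}$ as $\delta\downarrow0$.

*Proof:* The two-point bound gives

$$R_T\ge\tfrac18\delta^2\big(1-\tfrac12H^2(\delta)\big)^{2T}\ge\delta^2/32\quad\text{whenever }H^2(\delta)\le1/T.\tag{8}$$

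This proves (i).

Next fix $\epsilon,K>0$. We claim that for all large $T$ and all $r>0$,

$$\inf_{|\delta|\ge r}H^2(\delta)\ge T^{\epsilon-1}\quad\Longrightarrow\quad R_T\le2r^2+T^{-K}.\tag{9}$$

Choose $L\ge1$ with $L^2\ge16\int x^2f$. Chebyshev's inequality and a union bound show that the sample median $\tilde Y$ satisfies $P(|\tilde Y-\theta|>x)\le(L/2x)^T$ for $x\ge L$. Let $\tilde\theta$ maximize the likelihood over the points of a grid $\Delta\mathbb Z$, with $\Delta\le1$, that lie within $2L$ of $\tilde Y$. The event $|\tilde Y-\theta|>L$ contributes an exponentially small amount to its risk.

Off that event, $|\tilde\theta-\theta|\le3L$, and the grid point $\theta_0$ nearest to $\theta$ is a candidate. Therefore $|\tilde\theta-\theta_0|<r$, unless some grid point $\theta'$ with $r\le|\theta'-\theta_0|\le4L$ has likelihood at least that of $\theta_0$. Under $\theta_0$, this last event has probability at most $9L\Delta^{-1}e^{-T^\epsilon/2}$, by Markov's inequality for the square root of the likelihood ratio. By tameness, passing from $\theta_0$ to $\theta$ changes its probability by at most $CT\Delta^\eta$. Taking $\Delta=T^{-K'}$ with $K'$ large proves (9).

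Suppose now that $H(\delta)=\delta^{a+o(1)}$. Then (i), and (9) with $r=T^{-(1-2\epsilon)/(2a)}$, give $R_T=T^{-1/a+o(1)}$.

Conversely, suppose that $R_T=T^{-1/a+o(1)}$. Taking $T=\lfloor H(\delta)^{-2}\rfloor$ in (8) gives $H(\delta)\ge\delta^{a+o(1)}$. For the upper bound, fix $\epsilon<a/6$ and $K>1/a$. With $r=T^{-(1+\epsilon)/(2a)}$, the conclusion of (9) is false for large $T$. So there is a shift $\delta_T\ge r$ with $H^2(\delta_T)<T^{\epsilon-1}$. Necessarily $\delta_T\to0$, and the lower bound on $H$ gives, for large $T$,

$$T^{-(1+\epsilon)/(2a)}\le\delta_T\le T^{-(1-2\epsilon)/(2a)}.$$

Given a small $d>0$, take the least $T$ with $T^{-(1-2\epsilon)/(2a)}\le d/2$. Every shift in $[0,d]$ is a multiple of $\delta_T$ plus a remainder in $[0,d/2]$. Writing $\bar H(d)=\sup_{0\le\delta\le d}H(\delta)$, we get

$$\bar H(d)\le\bar H(d/2)+\frac d{\delta_T}H(\delta_T)\le\bar H(d/2)+Cd^{a-6\epsilon}.$$

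Since $\bar H(0+)=0$, iteration gives $\bar H(d)\le Cd^{a-6\epsilon}$. ∎

We use the two lemmas in the following form, where $J_{\mathbf s}=J_{f_{\mathbf s}}$.

- **(A)** If the $\mathbf s$-sensor has a rate and $0<b<a(\mathbf s)$, then $J_{\mathbf s}(\tau)\le C\tau^{b-1}$ for $\tau\le1$.
- **(B)** If $0<b\le1$ and $J_{\mathbf s}(\tau)\le C\tau^{b-1}$ for $\tau\le1$, then $R_T(\mathbf s)\ge cT^{-1/b}$, and so $a(\mathbf s)\ge b$.

## IV. Relations Between Rates

### A. Disjoint sensors

Theorem 1 rests on a multiplicative inequality that needs neither moments nor tameness. Its proof combines two known ingredients: the derivative of Fisher information along the heat flow [10], and a convolution bound for second-order Fisher information [11], [12].

**Theorem 6:** For any densities $f,g$ and any $\tau>0$,

$$J_{f*g}(\tau)\le\int_\tau^\infty J_f(u/2)\,J_g(u/2)\,du.\tag{10}$$

*Proof:* Let $p=f*g*\gamma_u$, and let $\mathbb E$ denote integration against $p$. Since $\partial_up=p''/2$,

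$$J_{f*g}'(u)=\mathbb E\big[\rho_1\rho_3-\tfrac12\rho_1^2\rho_2\big].$$

The functions $p\rho_1\rho_2$ and $p\rho_1^3$ have derivatives that integrate to zero. Hence

$$\mathbb E\rho_1\rho_3=\mathbb E\rho_1^2\rho_2-\mathbb E\rho_2^2,\qquad\mathbb E\rho_1^2\rho_2=\tfrac23\mathbb E\rho_1^4.$$

All the integrability needed for these steps follows from (7). We obtain

$$-J'_{f*g}(u)=\mathbb E\rho_2^2-\tfrac13\mathbb E\rho_1^4\le\int\frac{(p'')^2}p.\tag{11}$$

Write $p=p_1*p_2$ with $p_1=f*\gamma_{u/2}$ and $p_2=g*\gamma_{u/2}$. By the Cauchy–Schwarz inequality,

$$(p'')^2=(p_1'*p_2')^2\le p\cdot\Big(\frac{(p_1')^2}{p_1}*\frac{(p_2')^2}{p_2}\Big).$$

So the right side of (11) is at most $J_f(u/2)J_g(u/2)$. Integrate over $u\ge\tau$, using $J_{f*g}(u)\to0$ as $u\to\infty$. ∎

*Proof of Theorem 1:* Suppose that $J_f(\tau)=O(\tau^{b-1})$ and $J_g(\tau)=O(\tau^{b'-1})$ for $\tau\le1$. The range $u\ge1$ contributes at most 4 to (10). Hence $J_{f*g}(\tau)=O(\tau^{b+b'-1})$ if $b+b'<1$, and $J_{f*g}$ is bounded if $b+b'>1$.

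Choose $b_j<a(\mathbf s_j)$ arbitrarily close to $a(\mathbf s_j)$, with no partial sum equal to 1. Apply (A), iterate the preceding observation, and apply (B). This proves (2).

If $\sum_ja(\mathbf s_j)>1$, then $J_{\mathbf s}$ is bounded. Lower semicontinuity gives $I(f_{\mathbf s})<\infty$, and (B) gives $R_T(\mathbf s)\ge c/T$. ∎

*Remark 1:* The proof shows that arbitrary densities with $H_{f_j}(\delta)=O(|\delta|^{b_j})$, $b_j>0$ and $\sum_jb_j>1$ have a convolution with finite Fisher information. Bounded variation gives $b_j=1/2$. So, for the finiteness statement of [6], two densities of bounded variation and one tame density suffice. For compact supports, this special case can also be deduced from the work of Lions and Villani on square roots [13].

### B. Overlapping sensors

We use Fourier analysis after exponential tilting. Let $M_{\mathbf s}(z)=\int e^{zx}f_{\mathbf s}(x)\,dx$, and fix a real $\lambda$ with $M_{[N]}(\lambda)<\infty$. Write $f^\lambda$ for the density proportional to $e^{\lambda x}f(x)$. Tilting commutes with convolution. For $z=\lambda/2+\mathrm i\xi$ and $p=f_{\mathbf s}*\gamma_\tau$, define

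$$\Phi_{\mathbf s}(z)=\frac{|M_{\mathbf s}(z)|^2}{M_{\mathbf s}(\lambda)},\qquad Q_{\mathbf s}(\tau)=\frac{\int(p')^2e^{\lambda x}}{\int p\,e^{\lambda x}},$$

$$m_{\mathbf s}(\tau)=\frac{\sup_xp(x)e^{\lambda x}}{\int p\,e^{\lambda x}}=\|f_{\mathbf s}^\lambda*\gamma_\tau\|_\infty.$$

Note that $Q_{\mathbf s}\le m_{\mathbf s}J_{\mathbf s}$, and that $m_{\mathbf s}(\tau)$ does not increase when $\mathbf s$ or $\tau$ increases.

We have $\int p'e^{zx}=-zM_{\mathbf s}(z)e^{\tau z^2/2}$. The Cauchy–Schwarz inequality and Plancherel's identity therefore give, respectively,

$$|z|^2e^{-\tau|z|^2}\Phi_{\mathbf s}(z)\le J_{\mathbf s}(\tau),\qquad\frac1{2\pi}\int|z|^2e^{-\tau|z|^2}\Phi_{\mathbf s}(z)\,d\xi=Q_{\mathbf s}(\tau).\tag{12}$$

**Lemma 3:** Let $\beta$ be a fractional partition of $[N]$. Suppose that $J_{\mathbf s}(\tau)\le C\tau^{b_{\mathbf s}-1}$ for $\tau\le1$ whenever $\beta(\mathbf s)>0$, and put $B=\sum_{\mathbf s}\beta(\mathbf s)b_{\mathbf s}$. Then for every source $i$ and every $\omega\ge1$,

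$$\int_{\omega\le|z|<2\omega}\Phi_{[N]}(z)\,d\xi\le C\omega^{-2B}\,m_{\{i\}}(\omega^{-2}).$$

*Proof:* Take $\tau=\omega^{-2}$ in (12). On the domain of integration, $\Phi_{\mathbf s}$ has supremum at most $C\omega^{-2b_{\mathbf s}}$. If $i\in\mathbf s$, its integral is at most $C\omega^{-2b_{\mathbf s}}m_{\{i\}}(\omega^{-2})$.

Since $\Phi_{\mathbf s}=\prod_{j\in\mathbf s}\Phi_{\{j\}}$, we have $\Phi_{[N]}=\prod_{\mathbf s}\Phi_{\mathbf s}^{\beta(\mathbf s)}$. Bound the factors with $i\notin\mathbf s$ by their suprema. The exponents of the remaining factors sum to 1, so Hölder's inequality applies to them. ∎

*Proof of Theorem 3(b):* Fix $0<B<\min\{2,\sum\beta(\mathbf s)a(\mathbf s)\}$. By (A), Lemma 3 applies with this $B$. Take $\lambda=0$ and a source $i$ with a bounded density, so that $m_{\{i\}}\le\|f_i\|_\infty$. For $p=f_{[N]}*\gamma_\tau$ and $\tau\le1$, Plancherel's identity gives

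$$\|p''\|_2^2\le C+C\sum_{\omega=1,2,4,\dots}\omega^{4-2B}e^{-\tau\omega^2}\le C\tau^{B-2}.$$

Fix a small $\epsilon>0$, and let $E=\{x:|x|\le\tau^{-\epsilon},\ |\rho_2(x)|\le\tau^{-1-\epsilon}\}$. By the moment assumption and (7), $\int_{E^c}p=O(\tau^K)$ for every $K$. The Cauchy–Schwarz inequality and (7) then give $\int_{E^c}\rho_2^2\,p\le C$. On $E$,

$$\int_E\rho_2^2\,p\le\tau^{-1-\epsilon}\int_E|p''|\le\tau^{-1-\epsilon}(2\tau^{-\epsilon})^{1/2}\|p''\|_2\le C\tau^{B/2-2-2\epsilon}.$$

The derivation of (11) applies to any density. Integrating it from $\tau$ to 1 gives $J_{[N]}(\tau)\le C\tau^{B/2-1-2\epsilon}$. Now apply (B), and let $\epsilon\to0$ and $B$ increase to its upper limit. ∎

The factor $1/2$ arose because we had no lower bound on the denominator $p$ in the Fisher information. A log-concave envelope supplies one, in terms of logarithmically many exponential functions.

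*Proof of Theorem 4(a):* We may assume $\mathbf u=[N]$. Fix $0<B<\min\{1,\sum\beta(\mathbf s)a(\mathbf s)\}$ and $\tau\le1$, and let $g_i$ be the envelope of $f_i$.

For a log-concave density $g$ on the line, $\|g\|_\infty^2\operatorname{var}(g)$ lies between two positive absolute constants [14]. Also, $f_i^\lambda/g_i^\lambda$ is bounded above and below uniformly in $\lambda$. Hence $m_{\mathbf s}(\tau)$ is within constant factors of

$$\Big(\tau+\sum_{i\in\mathbf s}\operatorname{var}(g_i^\lambda)\Big)^{-1/2}.$$

For the source $i$ with the largest $\operatorname{var}(g_i^\lambda)$, it follows that

$$m_{\{i\}}(\omega^{-2})\le C(1+\omega\sqrt\tau)\,m_{[N]}(\tau).$$

In (12), the region $|z|<1$ contributes at most $eQ_{[N]}(1)\le e\,m_{[N]}(\tau)$ to $Q_{[N]}(\tau)$. By (A) and Lemma 3,

$$\frac{Q_{[N]}(\tau)}{m_{[N]}(\tau)}\le C+C\sum_{\omega=1,2,4,\dots}\omega^{2-2B}(1+\omega\sqrt\tau)e^{-\tau\omega^2}\le C\tau^{B-1}.$$

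In other words, $p=f_{[N]}*\gamma_\tau$ satisfies

$$\int(p')^2e^{\lambda x}\,dx\le C\tau^{B-1}\sup_xp(x)e^{\lambda x},\tag{13}$$

uniformly over all $\lambda$ with $M_{[N]}(\lambda)<\infty$.

The density $p$ is within constant factors of the log-concave density $q=g_1*\dots*g_N*\gamma_\tau$. Since $q$ is positive, integrable and real analytic, $\log q$ is strictly concave. For $j=0,1,\dots$, the set $\{e^{-j-1}<q/\max q\le e^{-j}\}$ consists of one interval on each side of the mode.

Take one such interval. Let $x_0$ be its endpoint nearer to the mode, and put $\lambda=-(\log q)'(x_0)$. Then $q(x)e^{\lambda x}$ is log-concave with a unique maximum at $x_0$, so it is integrable and (13) applies. On the interval, $\lambda(x-x_0)\ge0$, so $q(x)e^{\lambda x}$ is at least $1/e$ times its maximum. By (13), the interval contributes at most $C\tau^{B-1}$ to $\int(p')^2/p$.

At most $C\log(e/\tau)$ such intervals cover the complement of $E=\{q\le\tau^4\max q\}$. If $x^*$ is the mode, log-concavity gives

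$$\int_Eq\le\tau^2\int\sqrt{q(x)q(x^*)}\,dx\le\tau^2\int q\Big(\frac{x+x^*}2\Big)dx=2\tau^2.$$

By the Cauchy–Schwarz inequality and (7), $\int_E\rho_1^2\,p\le C$. Altogether, $J_{[N]}(\tau)\le C\tau^{B-1}\log(e/\tau)$, and (B) completes the proof. ∎

## V. Fields with Prescribed Rates

### A. General sources

The idea is to give each source rare irregular components, called signals, and rare smooth components, called decoys. The decoys belonging to a set $\mathbf u$ add up to the same position as its signals, and partly hide them. A source can use only one decoy at a time, so only disjoint sets can cooperate.

*Proof of Theorem 2:* Put $\alpha_i=v(\{i\})$ and $\zeta(\mathbf u)=2\alpha(\mathbf u)-v(\mathbf u)$. By (3), $\zeta>0$. Also $\zeta(\{i\})=\alpha_i$.

*Shapes.* Let $W=\sum_{l\ge1}2^{-l}D_l$, where the $D_l$ are independent Binomial$(3,\frac12)$ variables. Then $W$ is a sum of three independent uniform variables on $[0,1]$, so its Fisher information $I_0$ is finite [6]. For $k\ge1$, let $\omega_k=2^{k^2}$, and obtain $W_k$ from $W$ by deleting the term $l=k^2$. We need four facts.

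- The density of $W_k$ is at most 8 times that of $W$, since $P(D_l=0)=1/8$.
- The Fisher information of $W_k$ is at most $\omega_k^2I_0$, since the terms with $l>k^2$ form a copy of $W/\omega_k$.
- If $k\ne k'$, a sum of independent copies of $W_k$ and $W_{k'}$ contains a copy of $W$ as an independent summand.
- At the frequency $\pi\omega_k$, the characteristic function of $W$ vanishes, while that of $W_k$ has modulus $\prod_{l\ge2}\cos^3(\pi/2^l)=(2/\pi)^3$.

*Positions.* Introduce symbols $e(i,k)$ and $e(i,\mathbf u,k)$, for $i\in\mathbf u\subset[N]$ and $k\ge1$. Assign to them distinct numbers of the form $(3N+3)3^l$ with integer $l\ge0$, in such a way that those of level $k$ are at most $C^k$. Order each $\mathbf u$ cyclically, and let $i^+$ denote the successor of $i$ in $\mathbf u$. Source $i$ is the following mixture.

- *Signals:* for each $k$, it is $e(i,k)+W_k$ with probability $\kappa\omega_k^{-2\alpha_i}$.
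- *Decoys:* for each $k$ and each $\mathbf u\ni i$, it is $e(i,k)+e(i,\mathbf u,k)-e(i^+,\mathbf u,k)+W$ with probability $\kappa\omega_k^{-2\zeta(\mathbf u)/|\mathbf u|}$.
- With the remaining probability, it is $W$.

For small $\kappa>0$ this defines a bounded density. All moments are finite because $\omega_k$ grows faster than any exponential in $k$.

*Subset sums.* Fix $\mathbf s$ and let $n=|\mathbf s|$. Each choice of components by the sources in $\mathbf s$ contributes to $f_{\mathbf s}$ a term supported on an interval $[y,y+3n]$, with position $y\in(3N+3)\mathbb Z$. Call the term *regular* unless all the sources choose signals of one common level. A regular term contains $W$ as an independent summand.

In any position, every symbol has coefficient $-1$, $0$ or $1$. By uniqueness of balanced ternary expansions, the position determines these coefficients. Therefore a term has position $y_k=\sum_{i\in\mathbf s}e(i,k)$ exactly when all its components have level $k$ and, for each $\mathbf u$, either all members of $\mathbf u$ choose the decoy $\mathbf u$ or none do.

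Such a choice determines a partition $\mathcal P$ of $\mathbf s$, in which signals count as singletons. Its probability is $\kappa^n\omega_k^{-2\sum_{\mathbf u\in\mathcal P}\zeta(\mathbf u)}$. Let

$$A=\max_{\mathcal P}\sum_{\mathbf u\in\mathcal P}v(\mathbf u).$$

By (2), $v(\mathbf s)=\min\{1,A\}$. At $y_k$, the term consisting only of signals has mass $\nu_k$, and the largest mass of any term is $\mu_k$, where

$$\nu_k=\kappa^n\omega_k^{-2\alpha(\mathbf s)},\qquad\mu_k=\kappa^n\omega_k^{2A-4\alpha(\mathbf s)},\qquad\nu_k^2/\mu_k=\kappa^n\omega_k^{-2A}.$$

The mass $\mu_k$ is attained by a term consisting only of decoys, because a singleton decoy has the same probability and position as a signal.

*Lower bound.* Let $h$ be the sum of all terms at $y_k$. Its mass is at most $C\mu_k$. Regular terms have zero Fourier transform at $\pi\omega_k$, so $|\hat h(\pi\omega_k)|=(2/\pi)^{3n}\nu_k$. For $0<\delta\le1$, terms at different positions do not overlap, even after a shift by $\delta$. Hence, by (5),

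$$H_{f_{\mathbf s}}(\delta)\ge H_h(\delta)\ge c\,\omega_k^{-A}\,|e^{\mathrm i\pi\omega_k\delta}-1|.$$

Choose $k$ with $\omega_k\le1/\delta<\omega_{k+1}$. Then $\omega_k=\delta^{-1+o(1)}$, so $H_{f_{\mathbf s}}(\delta)\ge\delta^{A+o(1)}$. Together with (6), this gives $H_{f_{\mathbf s}}(\delta)\ge\delta^{v(\mathbf s)+o(1)}$.

*Upper bound.* Let $w$ and $w_k$ be the densities of sums of $n$ independent copies of $W$ and of $W_k$. Then $w_k\le8^nw$. Pair the signal term at $y_k$ with a term of mass $\mu_k$ consisting only of decoys. Up to translation, their sum is $h_k=\mu_kw+\nu_kw_k$. We have

$$I(h_k)\le2\mu_kI(w)+2\cdot8^n\frac{\nu_k^2}{\mu_k}I(w_k)\le C\mu_k+C\omega_k^{2-2A},$$

$$\|\sqrt{h_k}-\sqrt{\mu_kw}\|_2^2\le\frac{\nu_k^2}{4\mu_k}\int\frac{w_k^2}w\le C\omega_k^{-2A}.$$

Use the first bound when $\omega_k\delta\le1$, and the second otherwise. This gives

$$H^2_{h_k}(\delta)\le C\mu_k\delta^2+C\omega_k^{-2A}\min\{1,\omega_k\delta\}^2.$$

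All the other terms are regular, and together contribute at most $I_0\delta^2/4$. Since $\sum_k\mu_k\le1$, for every $0<b<\min\{1,A\}$ we obtain

$$H^2_{f_{\mathbf s}}(\delta)\le C\delta^2+C\sum_k\omega_k^{-2A}(\omega_k\delta)^{2b}\le C\delta^{2b}.$$

Thus $H_{f_{\mathbf s}}(\delta)=\delta^{v(\mathbf s)+o(1)}$. In particular the sources are tame, by (5), and Lemma 2 identifies the profile as $v$. ∎

*Proof of Theorem 3(a):* If $\beta$ is a convex combination of partitions, apply Theorem 1 to the one with the largest sum of indices.

Otherwise, a separating hyperplane gives a real set function $\psi$ with

$$\sum_{\mathbf s}\beta(\mathbf s)\psi(\mathbf s)>\bar\psi([N]),$$

where $\bar\psi(\mathbf s)$ is the largest sum of $\psi$ over a partition of $\mathbf s$. The function $\bar\psi$ is superadditive, and $\bar\psi\ge\psi$. For small $\epsilon>0$, the function $v(\mathbf s)=\epsilon|\mathbf s|+\epsilon^2\bar\psi(\mathbf s)$ satisfies the hypotheses of Theorem 2. It violates (4), because $\sum_{\mathbf s}\beta(\mathbf s)|\mathbf s|=N$. ∎

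*Proof of Theorem 3(c):* Arrange $N=n^2$ sources in a square, with $n\ge2$, and call the union of a row and a column a *cross*. Each cross has $2n-1$ points, and each point lies in $2n-1$ crosses. So the weights $\beta=1/(2n-1)$ on the $n^2$ crosses form a fractional partition. Put

$$v(\mathbf s)=\epsilon|\mathbf s|+\epsilon(2n-2)\mathbf 1\{\mathbf s\text{ contains a cross}\}.$$

Any two crosses meet, so $v$ is superadditive. It also satisfies (3). For small $\epsilon$, Theorem 2 realizes it with bounded densities and all moments finite. Finally,

$$\frac{v([N])}{\sum_{\mathbf s}\beta(\mathbf s)v(\mathbf s)}=\frac{(n^2+2n-2)(2n-1)}{n^2(4n-3)}\longrightarrow\frac12.\qquad∎$$

### B. Sources with Gaussian envelopes

We use the Bondareva–Shapley theorem, a form of linear programming duality (see [15]). It says that if $v(\mathbf u)\ge\sum_{\mathbf s}\beta(\mathbf s)v(\mathbf s)$ for every fractional partition of $\mathbf u$, then there is a vector $\alpha$ with

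$$\alpha(\mathbf s)\ge v(\mathbf s)\ \text{ for all nonempty }\mathbf s\subset\mathbf u,\qquad\alpha(\mathbf u)=v(\mathbf u).\tag{14}$$

*Proof of Theorem 4(b):* If $v(\mathbf u)<1$, then (4) implies the hypothesis just stated. Let $\alpha^{\mathbf u}$ satisfy (14), and set its coordinates outside $\mathbf u$ equal to 1. If $v(\mathbf u)=1$, let all coordinates of $\alpha^{\mathbf u}$ equal 1. These vectors have positive coordinates, and $\alpha^{\mathbf u}(\mathbf s)\ge v(\mathbf s)$ for all $\mathbf u$ and $\mathbf s$.

Let $\alpha^{(1)},\alpha^{(2)},\dots$ run periodically through these vectors, and define

$$f_i(x)\propto\gamma_1(x)\Big[1+\kappa\sum_{k\ge1}2^{-k\alpha_i^{(k)}}\cos(2^kx)\Big].$$

For small $\kappa>0$, the bracket lies in $[\frac12,\frac32]$. We can write $f_i(x)=\gamma_1(x)\sum_\omega c_i(\omega)e^{\mathrm i\omega x}$, where $\omega\in\{0,\pm2,\pm4,\pm8,\dots\}$ and the coefficients are positive and summable.

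Fix $\mathbf s$ with $|\mathbf s|=n$. The ratio $h=f_{\mathbf s}/\gamma_n$ lies between two positive constants. Conditioning $n$ standard Gaussians on their sum gives

$$h(x)=\sum_{(\omega_i)_{i\in\mathbf s}}\Big(\prod_{i\in\mathbf s}c_i(\omega_i)\Big)\exp\Big\{\mathrm i\bar\omega x-\frac12\sum_{i\in\mathbf s}(\omega_i-\bar\omega)^2\Big\},$$

where $\bar\omega$ is the mean of the $\omega_i$. In a nonconstant tuple with $\max_i|\omega_i|=2^k$, two entries differ by at least $2^{k-1}$. The exponential then has modulus at most $e^{-4^k/16}$, so these tuples sum to a Lipschitz function. Adding the constant tuples, we get for $0<b<v(\mathbf s)$ and $0<\delta\le1$ that

$$\sup_x|h(x-\delta)-h(x)|\le C\delta+C\sum_k2^{-kv(\mathbf s)}\min\{1,2^k\delta\}\le C\delta^b.$$

It follows that $H_{f_{\mathbf s}}(\delta)\le C\delta^b$. In particular, the sources are tame.

If $v(\mathbf s)=1$, the matching lower bound is (6). Otherwise, for small $\delta$, periodicity provides a $k$ with $\alpha^{(k)}=\alpha^{\mathbf s}$ and $c\le2^k\delta\le1$. Positivity of the coefficients gives $\hat f_i(2^k)\ge c_i(2^k)$. By (5),

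$$2H_{f_{\mathbf s}}(\delta)\ge|e^{\mathrm i2^k\delta}-1|\prod_{i\in\mathbf s}c_i(2^k)\ge c\,\delta^{v(\mathbf s)}.$$

Lemma 2 now shows that the profile is $v$. ∎

## VI. Design and Sample Budgets

*Proof of Theorem 5:* The positive statements follow from Theorem 4 by the arguments used for risks in [1]. By Theorem 1, every index is at most $a([N])<1$. So (4) holds without the truncation at 1.

For (a), let $|\mathbf u|=k+1$, and give weight $1/k$ to each subset of $\mathbf u$ of size $k$. Then (4) gives

$$\frac{a(\mathbf u)}{k+1}\ge\frac1{k+1}\sum_{\mathbf s\subset\mathbf u,\ |\mathbf s|=k}\frac{a(\mathbf s)}k.$$

Averaging over $\mathbf u$ proves the claim. Part (b) is (14) with $\mathbf u=[N]$ and $v=a$.

For the last assertion, Theorem 2 provides three sources whose sensors of sizes 1, 2 and 3 have indices $1/5$, $3/5$ and $4/5$. The indices per source are $1/5$, $3/10$ and $4/15$, so (a) fails. Any budget that serves the three pairs has $\alpha([3])\ge9/10>4/5$, so (b) fails as well. ∎
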